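\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[toc,page]{appendix}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\estab}{\varepsilon_{\text{stab}}}
\newcommand{\GE}{\mathrm{GE}}
\newcommand{\D}{\mathrm{D}}

\begin{document}
\title{Stability and Generalization of Non-Convex SGD:\\ Matching Bounds for All Step Size Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algorithmic stability is a standard tool for bounding the generalization error of stochastic gradient descent (SGD). For smooth, Lipschitz, non-convex losses, the known lower bounds concern only the stability parameter, and they do not show that SGD ever overfits as much as the upper bounds allow. How large can the generalization error itself be?

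We answer this question up to constant factors. For $\beta$-smooth losses with values in $[0,1]$, $n$ samples, batch size $b$ and arbitrary step sizes $\alpha_t=O(1/\beta)$, the worst-case generalization error and the worst-case uniform stability are both of order
\[
\min\Big\{1,\ \frac1n\sum_{t=1}^T\min\Big\{b,\ \beta\alpha_t\prod_{s=t+1}^T(1+\beta\alpha_s)\Big\}\Big\}.
\]
The lower bound holds in dimension $O(n\log n)$. For $b=1$ and $\alpha_t=a/(\beta t)$ the rate is $T^{a/(1+a)}/n$. Thus the bound of Hardt, Recht and Singer is optimal, even as a bound on generalization, and the smaller upper bound of order $T^a/n^{1+a}$ stated by Zhang et al.\ does not hold. For full-batch gradient descent the rate is $T^a/n$. We also determine the worst-case uniform stability for Lipschitz losses that need not be bounded.
\end{abstract}

\section{Introduction}

Large non-convex models are usually trained by \emph{stochastic gradient descent} (SGD), often with more parameters than examples. Hardt, Recht and Singer~\cite{hardt} obtained dimension-free generalization guarantees in this setting from \emph{uniform stability}, which measures how far the loss of the output moves when one training example is exchanged. For a bounded, Lipschitz, $\beta$-smooth loss, $n$ examples and $T$ steps of size $a/(\beta t)$, they proved a bound of order $T^{a/(1+a)}/n$.

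Zhang, Zhang, Bald, Pingali, Chen and Goswami~\cite{zhang} asked whether this analysis is tight. In the non-convex case they gave a lower bound of order $T^a/n^{1+a}$ on uniform stability, stated a matching upper bound, and left lower bounds on on-average stability open. Nikolakakis, Karbasi and Kalogerias~\cite{nkk} later proved tight bounds on the generalization error for smooth convex losses. They also list a lower bound for the Lipschitz, smooth, non-convex class as an open problem.

\begin{table}[ht]
\centering
\caption{Bounds for smooth non-convex losses, in the range where they are at most one. [H], [Z] and [N] refer to \cite{hardt}, \cite{zhang} and \cite{nkk}. $\GE$ is the expected generalization error, $b$ is the batch size, and $K$ is given in Definition~\ref{def:K}. The lower bound [Z] uses a quadratic loss. The last row concerns bounded Lipschitz losses. For the upper bound stated in \cite{zhang}, see Remark~\ref{rem:error}.}
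\label{tab:summary}
\vskip 0.1in
\renewcommand{\arraystretch}{1.3}
\small
\begin{tabular}{||l||c|c|c||}
\hline
\textit{Step size} & \multicolumn{2}{c|}{$\alpha_t=a/(\beta t)$} & Any $\alpha_t=O(1/\beta)$\\
\hline
\textit{Batch size} & $b=1$ & Any $b$ & Any $b$\\
\hline\hline
\textit{Earlier upper bound} & $O(T^{\frac a{1+a}}/n)$ [H] & $O(T^a/n)$ [N] & --\\
\hline
\textit{Earlier lower bound, $\estab$} & $\Omega(T^a/n^{1+a})$ [Z] & -- & --\\
\hline
\textit{Earlier lower bound, $\GE$} & Open & Open & Open\\
\hline
\textit{This paper, $\estab$ and $\GE$} & $\Theta(T^{\frac a{1+a}}/n)$ & $\Theta(\min\{T^a,(bT)^{\frac a{1+a}}\}/n)$ & $\Theta(K/n)$\\
\hline
\end{tabular}
\end{table}

\noindent\textbf{Our results:} We determine both the worst-case stability and the worst-case generalization error (see Table~\ref{tab:summary}). The questions and our answers are grouped below by the quantity being bounded.

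\subsection{Uniform Stability}

\noindent\textbf{Question 1:} What is the worst-case uniform stability of SGD on Lipschitz, smooth losses?
\vspace{0.1cm}

\noindent\textbf{Result 1:} We give a formula that is correct up to constants for every schedule (Theorem~\ref{thm:stab}). For $\alpha_t=a/(\beta t)$ it gives $T^{a/(1+a)}/n$ whenever this is at most one. This raises the lower bound of \cite{zhang} by the factor $(n/T^{a/(1+a)})^a$. It also contradicts the non-convex upper bounds in Theorems 5 and 6 of that paper, and we locate the step at which their proofs fail.

\subsection{Generalization Error}

Uniform stability is a supremum over datasets, so a lower bound needs only one influential example in one hand-picked dataset. A large generalization error requires many examples of an i.i.d.\ sample to be influential at the same time.
\vspace{0.1cm}

\noindent\textbf{Question 2:} Is the generalization error ever as large as the stability bound, or could another method of proof give a better rate?
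\vspace{0.1cm}

\noindent\textbf{Question 3:} How does the worst case depend on the batch size and on the decay of the step size?
\vspace{0.1cm}

\noindent\textbf{Result 2 (main result):} For bounded smooth losses, the worst-case generalization error equals the worst-case uniform stability up to a constant factor (Theorem~\ref{thm:main}). This holds for all $n$, $T$ and $b$ and all step sizes $\alpha_t=O(1/\beta)$, with no loss in the exponent and no logarithmic factor. The hard instance has dimension $O(n\log n)$.
\vspace{0.1cm}

\noindent\textbf{Result 3:} With steps $a/(\beta t)$, the worst-case error grows from $T^{a/(1+a)}/n$ to $T^a/n$ as the batch size increases (Corollary~\ref{cor:decay}). For smooth convex losses it does not depend on the batch size~\cite{nkk}. With steps $a/(\beta t^p)$ and $p<1$, one pass over the data can already produce a constant error (Corollary~\ref{cor:const}).

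\section{Related Works}

The link between stability and generalization is developed in \cite{bousquet,shalev}. Our upper bounds refine the growth recursion and the burn-in argument of \cite{hardt} by applying them along each sample path. The recursion for mini-batches is in \cite{nkk}. Better guarantees are available under further assumptions, such as small curvature at initialization~\cite{kuz} or homogeneity of the model~\cite{ma}.

Lower bounds on uniform stability appear in \cite{bassily} for non-smooth convex losses, in \cite{zhang} for smooth losses, and in \cite{wang} for bilevel problems. The example behind our Theorem~\ref{thm:stab} combines two devices of \cite{zhang}: a direction of negative curvature and a Huber-type truncation. A non-convex example on which SGD is more stable than gradient descent is given in \cite{charles}. The closest lower bound on the generalization error is $((T+1)^{\log(1+a)}-1)/(2n)$, from \cite{nkk}. It is proved for smooth losses that are not required to be Lipschitz. Corollary~\ref{cor:decay} shows that for $b=1$ this rate cannot carry over to Lipschitz losses, while for $b=n$ bounded Lipschitz losses attain the larger exponent $a$.

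The idea of making a gradient method write its training set into the iterate and read it back comes from lower bounds in non-smooth stochastic convex optimization~\cite{amir,koren,schliserman,livni,vansover}. Those constructions use gradients that change abruptly. We cannot do so, because the smoothness constant appears in the exponent of the rate, and losing even a constant factor in it would lose the result. Our encoder starts from the tensor product feature map of \cite{stoudenmire}. We reduce its dimension with the Johnson--Lindenstrauss lemma~\cite{jl}, in the spirit of \cite{baraniuk}, and obtain decoders from the extension theorem of Wells~\cite{wells,azagra}.

\section{Preliminaries}

Let $S=(z_1,\dots,z_n)$ be a dataset with entries in a set $Z$, and let $f(w;z)$ be the loss of $w\in\R^d$ on $z$. A loss is \emph{$L$-Lipschitz} if $\|\nabla f(w;z)\|\le L$, and \emph{$\beta$-smooth} if $\|\nabla f(w;z)-\nabla f(w';z)\|\le\beta\|w-w'\|$, for all $w,w',z$. Every $\beta$-smooth function $F$ that is bounded below satisfies
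\begin{equation}\label{eq:self}
\|\nabla F(w)\|^2\le2\beta\,(F(w)-\inf F).
\end{equation}
In particular, a $\beta$-smooth loss with values in $[0,B]$ is $\sqrt{2\beta B}$-Lipschitz.

Starting from a fixed $w_0$, SGD with batch size $b$ and deterministic step sizes $\alpha_t\ge0$ computes
\[
w_t=w_{t-1}-\alpha_t\sum_{i=1}^n\nu_{t,i}\nabla f(w_{t-1};z_i),\qquad \nu_{t,i}=\frac{\mathbf 1[i\in I_t]}{b},\qquad t=1,\dots,T.
\]
The batches $I_t\subseteq[n]$ have size $b$ and are independent of $S$. Our results hold for each of the following rules.
\begin{itemize}
\item \emph{Uniform sampling:} the $I_t$ are independent and uniformly distributed.
\item \emph{Reshuffling:} $b$ divides $n$, and each epoch cuts a fresh uniform permutation of $[n]$ into $n/b$ batches.
\item \emph{Single permutation:} every epoch reuses one uniform permutation. For this rule only, we assume that the step sizes are non-increasing.
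\end{itemize}
The case $b=1$ is the setting of \cite{hardt,zhang}, and $b=n$ is gradient descent.

Fix $A\ge2$ such that $1+\beta\alpha_t\le A$ for all $t$. If $\alpha_t\le1/\beta$ we may take $A=2$. The letters $c$ and $C$ denote positive constants that depend only on $A$ and may change from line to line.

\paragraph{Stability and generalization:} Two datasets are \emph{twins} if they differ in at most one position. We run SGD on both with the same batches, call the iterates $w_t$ and $w_t'$, and put $\Delta_t=w_t-w_t'$.

\begin{definition}
The uniform stability of SGD is $\estab=\sup\E|f(w_T;z)-f(w_T';z)|$, where the supremum is over $z$ and twins $S,S'$. The generalization error under a distribution $\mathcal D$ is
\[
\GE=\E\Big[\E_{z\sim\mathcal D}f(w_T;z)-\frac1n\sum_{i=1}^nf(w_T;z_i)\Big],\qquad S\sim\mathcal D^n.
\]
\end{definition}

Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy. If $e_S(z)$ is an integrable function of the dataset, the batches and a test point, then exchanging $z_i$ with its copy gives
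\begin{equation}\label{eq:swap}
\E\Big[\E_{z\sim\mathcal D}\,e_S(z)-\frac1n\sum_ie_S(z_i)\Big]=\frac1n\sum_i\E\big[e_{S^{(i)}}(z_i)-e_S(z_i)\big].
\end{equation}
For $e_S(z)=f(w_T;z)$ the right side is the on-average stability of \cite{shalev,kuz}. Hence $\GE\le\estab$, and a lower bound on $\GE$ is a lower bound on on-average stability.

\begin{definition}[Influence]\label{def:K}
For $0\le t\le T$ let $G_t=\prod_{s=t+1}^T(1+\beta\alpha_s)$. The influence of step $t$ and the influence of example $i$ are
\[
u_t=\beta\alpha_tG_t=G_{t-1}-G_t,\qquad U_i=\sum_{t=1}^Tu_t\nu_{t,i}.
\]
We also put
\[
M=\sum_{i=1}^n\min\{1,U_i\},\qquad K=\min\Big\{n,\ \sum_{t=1}^T\min\{b,u_t\}\Big\}.
\]
\end{definition}

The number $K$ is deterministic and satisfies $K\le\sum_tu_t=G_0-1$. It can be thought of as the number of examples that SGD has time to memorize.

\section{Main Results}

We treat uniform stability first, then the generalization error, and finally evaluate the bounds for common schedules. All proofs are in the appendices.

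\subsection{Uniform Stability}

The first lemma holds for every realization of the batches. Its second bound reflects that the divergence of a Lipschitz loss stops growing exponentially once it reaches order $L/\beta$.

\begin{lemma}[Pathwise divergence]\label{lem:div}
Let $f$ be $L$-Lipschitz and $\beta$-smooth, and let $S,S'$ differ only in position $i$. Then
\[
\max_{t\le T}\|\Delta_t\|\le\frac{2L}\beta U_i\qquad\text{and}\qquad\|\Delta_T\|\le\frac{4AL}{\beta}\ln(1+U_i).
\]
\end{lemma}

The next lemma relates the random influences to $K$.

\begin{lemma}[Total influence]\label{lem:K}
Under each of the three sampling rules, $M\le K$ always holds, and $\E M\ge K/2$.
\end{lemma}

A concave loss on the real line attains the second bound of Lemma~\ref{lem:div} up to a constant. This answers Question 1.

\begin{thm}[Uniform stability for Lipschitz losses]\label{thm:stab}
Every $L$-Lipschitz, $\beta$-smooth loss satisfies
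\[
\estab\le\frac{4AL^2}{\beta}\,\E\ln(1+U_1).
\]
There is such a loss in dimension one with $\estab\ge\frac{L^2}{4\beta}\,\E\ln(1+U_1)\ge\frac{L^2}{16\beta}\cdot\frac Kn$.
\end{thm}

\begin{remark}\label{rem:error}
Take $b=1$, $\alpha_t=a/(\beta t)$ and $T=2n$, with $a,L,\beta$ fixed. Then $K=\Theta(n^{a/(1+a)})$ by Corollary~\ref{cor:decay} below, so Theorem~\ref{thm:stab} gives $\estab=\Omega(n^{-1/(1+a)})$. Theorems 5 and 6 of \cite{zhang} assert $O(1/n)$ and $O(\log n/n)$ under the same hypotheses, and so cannot hold as stated.

Their proofs use the estimate $\E[\|\Delta_T\|\mid\Delta_t=0]=O((T/t)^a/n)$. Its factor $1/n$ is the probability of drawing the differing example in a given step. The estimate is then applied after conditioning also on the time, or the window of time, in which that example is first drawn. This conditioning changes the probability. Given a first draw at time $t$, the divergence can be of order $\min\{1,(T/t)^a/t\}$. Theorems 7 and 8 of \cite{zhang} are derived with the same step. The lower bounds and the convex results of that paper do not use it.
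\end{remark}

\subsection{Generalization Error}

We now state the main theorem. By \eqref{eq:self}, the losses in it are $L$-Lipschitz when $B=L^2/(2\beta)$.

\begin{thm}[Tight bound on generalization and stability]\label{thm:main}
Fix $\beta,B>0$, the integers $n,b,T$, the step sizes and the sampling rule.
\begin{enumerate}
\item Every $\beta$-smooth loss with values in $[0,B]$ and every distribution satisfy
\[
\GE\le\estab\le4B\,\frac Kn .
\]
\item There is a $\beta$-smooth loss with values in $[0,B]$, in dimension $d=O(n\log(2n))$, such that under the uniform distribution on a set of $2n$ points
\[
\GE\ge cB\,\frac Kn .
\]
\end{enumerate}
The constant $c>0$ depends only on $A$.
\end{thm}

The main work is in part 2. We first describe the idea informally, with $\beta=B=1$. A natural attempt gives each $z$ its own copy of the example from Theorem~\ref{thm:stab}. The gradient must stay bounded, so $K$ orthogonal coordinates can grow at the full rate only until each has size about $r=K^{-1/2}$. This gives an error of order $\sqrt K/n$. To go further, we fold all the coordinates into \emph{one} vector of length about $r$, amplify that vector to constant length, and read each coordinate back from its direction. The next lemma supplies the folding map.

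\begin{lemma}[Smooth encoding]\label{lem:code}
There is an absolute constant $C_0$ with the following property. For every $N\ge2$ there are $d'\le C_0N\log N$, a $C^2$ map $\phi:\R^N\to\R^{d'}$ and functions $g_1,\dots,g_N:\R^{d'}\to\R$ such that:
\begin{itemize}
\item $\|\phi(x)\|=1$, $\|\D\phi(x)[v]\|\le C_0\|v\|$ and $\|\D^2\phi(x)[v,v]\|\le C_0\|v\|^2$ for all $x,v$.
\item Each $g_z$ is $C_0$-smooth, and $|g_z|\le C_0$ and $\|\nabla g_z\|\le C_0$ on the closed unit ball.
\item $g_z(\phi(x))=\tanh x_z$ for all $x\in\R^N$ and $z\in[N]$.
\end{itemize}
\end{lemma}

The construction has four phases: record, encode, amplify and decode. They must all be carried out by one loss that does not depend on time. The following lemma joins four losses using three extra coordinates as clocks. It keeps the loss bounded and leaves the smoothness constant exactly as it was.

\begin{lemma}[Switching between losses]\label{lem:switch}
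Let $\beta=1$. Let $F_1,\dots,F_4$ be $1$-smooth losses in a variable $x$, with $|F_j|\le B_0$. Let $G_0\ge\gamma_1\ge\gamma_2\ge\gamma_3\ge27$, and put $\gamma_0=\infty$ and $\gamma_4=1$. There are $\lambda_1,\dots,\lambda_4:\R^3\to[0,1]$, $h:\R^3\to\R$ and $q_0\in\R^3$ such that
\[
f(x,q;z)=\sum_{j=1}^4\lambda_j(q)F_j(x;z)-h(q)
\]
is $1$-smooth, and $|f|$ and the Lipschitz constants of the $\lambda_j$ are bounded in terms of $B_0$ alone. Moreover, every run of SGD on $f$ from $(x_0,q_0)$ has a non-decreasing sequence of phases $j(0),\dots,j(T)\in\{1,2,3,4\}$ such that:
\begin{enumerate}
\item[(i)] $\lambda_j(q_t)=0$ for $j\ne j(t)$.
\item[(ii)] If $j(t)=j$, then $\gamma_j/27<G_t<\gamma_{j-1}$.
\item[(iii)] If $\gamma_j\le G_t\le\gamma_{j-1}/27$, then $j(t)=j$ and $\lambda_j(q_t)=1$.
\end{enumerate}
\end{lemma}

We stop recording when the remaining gain $G_t$ falls to $\sqrt K$. This leaves enough gain to amplify the code from length $r$ to constant length. The steps that go unrecorded have total influence $O(\sqrt K)$, which is small compared with $K$.

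\begin{remark}[Dimension]
The output lies within distance $\sqrt{2\beta B}\sum_t\alpha_t$ of $w_0$. Covering this ball at scale $B/(n\sqrt{2\beta B})$ and applying Hoeffding's inequality gives
\[
\GE\le B\sqrt{\frac{d\ln(1+4n\beta\sum_t\alpha_t)}{2n}}+\frac{2B}n .
\]
So when $K=\Omega(n)$ and $T$ is polynomial in $n$, the dimension in Theorem~\ref{thm:main} is optimal up to logarithmic factors.
\end{remark}

\subsection{Common Step Sizes}

Evaluating $K$ answers Question 3. We begin with the schedule studied in \cite{hardt,zhang,nkk}.

\begin{cor}[Step size $a/(\beta t)$]\label{cor:decay}
Let $\alpha_t=a/(\beta t)$ with $a>0$, and let $\Phi=\min\{T^a,(bT)^{a/(1+a)}\}$. The following hold with constants that depend only on $a$.
\begin{enumerate}
\item $K=\Theta(\min\{n,\Phi\})$. Hence the suprema of $\GE$ and of $\estab$ over $\beta$-smooth losses with values in $[0,B]$ are both $\Theta(B\min\{1,\Phi/n\})$.
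\item If $\Phi\le n$, their suprema over all $L$-Lipschitz, $\beta$-smooth losses are both $\Theta(L^2\Phi/(\beta n))$.
\end{enumerate}
\end{cor}

For $b=1$, the rate of \cite{hardt} is therefore optimal, and it does not need their assumption that the loss is bounded. The $O(T^a/n)$ bound of \cite{nkk} is attained when $b\ge T^a$, and it improves by the factor $(T^a/b)^{a/(1+a)}$ for smaller batches. With the same step sizes and the same number of steps, SGD has a polynomially smaller worst-case generalization error than gradient descent.

\begin{cor}[Constant and slowly decaying step sizes]\label{cor:const}
Let $b=1$.
\begin{enumerate}
\item If $\alpha_t=a/\beta$ with $0<a\le1$, and $T_0=\lceil\ln(1/a)/\ln(1+a)\rceil$, then
\[
K=\min\big\{n,\ (1+a)^{\min\{T,T_0\}}-1+\max\{0,T-T_0\}\big\}.
\]
\item If $\alpha_t=a/(\beta t^p)$ with $a>0$ and $0\le p<1$ fixed, then $K=\Theta(\min\{n,T\})$.
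\end{enumerate}
\end{cor}

In part 1 the constants of Theorem~\ref{thm:main} are absolute, so $a$ may depend on $n$ and $T$. The exponential growth that Theorem 9 of \cite{zhang} exhibits for the stability of a quadratic also occurs for the generalization error of a bounded loss. It lasts for $T_0$ steps, after which the growth is linear.

\section{Conclusion and Future Work}

We determined, up to constants, the worst-case generalization error of SGD on bounded smooth losses, and found that it coincides with the worst-case uniform stability. Any better dimension-free guarantee must therefore use more than boundedness, Lipschitz continuity and smoothness. Three questions remain. a) Our hard instance depends on $n$, $T$, $b$ and the step sizes. Can one instance attain the rate for all horizons? b) We have no control on the continuity of its Hessian. Does a Lipschitz Hessian with a fixed constant improve the rate, and is the curvature-dependent bound of \cite{kuz} tight? c) What is the rate when $d$ is much smaller than $n$?

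\begin{appendices}

\noindent\textbf{Normalization.} Suppose $f$ is $1$-smooth and $\ell>0$. Then $\beta\ell^2f(w/\ell;z)$ is $\beta$-smooth. Its SGD iterates with steps $\alpha_t$ are $\ell$ times those of $f$ with steps $\beta\alpha_t$, and the quantities in Definition~\ref{def:K} are the same for both. We therefore take $\beta=1$ in all proofs. By translating the loss, we may also choose $w_0$ freely.

\section{Proofs for Uniform Stability}

Put $X_{t,i}=G_t^{-1}\sum_{s\le t}u_s\nu_{s,i}$. This sequence is non-decreasing in $t$ and satisfies
\begin{equation}\label{eq:X}
X_{0,i}=0,\qquad X_{t,i}=(1+\alpha_t)X_{t-1,i}+\alpha_t\nu_{t,i},\qquad X_{T,i}=U_i .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:div}]
Let $x_t=\|\Delta_t\|/(2L)$. Smoothness and the Lipschitz bound give $x_t\le(1+\alpha_t)x_{t-1}+\alpha_t\nu_{t,i}$. By \eqref{eq:X}, $x_t\le X_{t,i}\le U_i$, which is the first claim. If $U_i\le1$, the second claim follows from $U_i\le2\ln(1+U_i)$.

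Otherwise let $s$ be the first time with $X_{s,i}\ge1$. Then $x_{s-1}\le1$ and $G_s\le G_sX_{s,i}\le U_i$. The Lipschitz bound alone gives $x_t\le x_{t-1}+\alpha_t$. Since $\alpha_t\le A\ln(1+\alpha_t)$,
\[
x_T\le1+\alpha_s+\sum_{t>s}\alpha_t\le A+A\ln G_s\le A(1+\ln U_i)\le2A\ln(1+U_i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:K}]
Clearly $M\le n$. The map $x\mapsto\min\{1,x\}$ is subadditive on $[0,\infty)$, so $M\le\sum_tb\min\{1,u_t/b\}$. Hence $M\le K$.

For the lower bound, split time into blocks: single steps under uniform sampling, and epochs under reshuffling. Fix $i$, and let $Y_k$ be the minimum of $1$ and the contribution of block $k$ to $U_i$. The $Y_k$ are independent. Index $i$ is used at most once per block, and $\mathbb P[i\in I_t]=b/n$. So $s:=\sum_k\E Y_k=\frac1n\sum_t\min\{b,u_t\}$, and
\[
\E\min\{1,U_i\}\ge\E\Big[1-\prod_k(1-Y_k)\Big]\ge1-e^{-s}\ge\tfrac12\min\{1,s\}=\frac K{2n}.
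\]

Under a single permutation, $u_t$ is non-increasing. Let $k=n/b$, and put $u_t=0$ for $t>T$. The first epoch gives $M\ge\sum_{t\le k}\min\{b,u_t\}$. Every index is used once per epoch, so $U_i\ge\frac1b\sum_{l\ge1}u_{lk}\ge\frac1n\sum_{t>k}u_t$. Thus $M\ge\min\{n,\sum_{t>k}u_t\}$. Adding the two bounds gives $2M\ge K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
All the $U_i$ have the same law. The upper bound follows from Lemma~\ref{lem:div} and $|f(w_T;z)-f(w_T';z)|\le L\|\Delta_T\|$.

For the lower bound, rescaling reduces us to $L=2$. For $z\in\{0,1\}$ let
\[
f(w;z)=-zw-\int_0^w\min\{1,\max\{0,s\}\}\,ds,\qquad w_0=0 .
\]
This loss is $2$-Lipschitz and $1$-smooth. Let $S=(0,\dots,0)$ and $S'=(1,0,\dots,0)$. Then $w_t=0$ for all $t$, and $w'_t=w'_{t-1}+\alpha_t(\min\{1,w'_{t-1}\}+\nu_{t,1})$.

We show by induction that $w_t'\ge\ln(1+X_{t,1})$. Write $X=X_{t-1,1}$. The induction hypothesis gives $X/(1+X)\le\min\{1,w'_{t-1}\}$. By \eqref{eq:X} and concavity,
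\[
\ln(1+X_{t,1})\le\ln(1+X)+\alpha_t\frac{X+\nu_{t,1}}{1+X}\le w_t' .
\]
Hence $f(w_T;1)-f(w_T';1)\ge w_T'\ge\ln(1+U_1)$. Finally, $\E\ln(1+U_1)\ge\frac12\E\min\{1,U_1\}\ge K/(4n)$ by Lemma~\ref{lem:K}.
\end{proof}

\section{Proof of Lemma~\ref{lem:code}}

We use two published results.

\emph{The Johnson--Lindenstrauss lemma}~\cite{jl}. For a finite set $E$ of at least two vectors in a Euclidean space, there is a linear map $\Pi$ into dimension $O(\log|E|)$ with $\|e\|\le\|\Pi e\|\le2\|e\|$ for all $e\in E$.

\emph{Wells's extension theorem} (\cite{wells}; see \cite[Theorem 3.4]{azagra}). Let $Y$ be a subset of a Hilbert space. Suppose that numbers $g(y)$ and vectors $\xi(y)$ satisfy, for all $y,y'\in Y$,
\[
g(y')\le g(y)+\tfrac12\langle\xi(y)+\xi(y'),y'-y\rangle+\tfrac\Lambda4\|y-y'\|^2-\tfrac1{4\Lambda}\|\xi(y)-\xi(y')\|^2 .
\]
Then some $\Lambda$-smooth function on the whole space has value $g$ and gradient $\xi$ on $Y$. Since $\frac32+\frac1{28}\le\frac74$, the hypothesis holds with $\Lambda=7\Lambda'$ whenever
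\begin{equation}\label{eq:whitney}
\|\xi(y)-\xi(y')\|\le\Lambda'\|y-y'\|,\qquad|g(y')-g(y)-\langle\xi(y),y'-y\rangle|\le\Lambda'\|y-y'\|^2 .
\end{equation}
All constants in this section are absolute.

\paragraph{Step 1: an encoding in dimension $2^N$.} For $\theta\in\R^N$ let $\Psi(\theta)=\bigotimes_{z=1}^N(\cos\theta_z,\sin\theta_z)$. At each $\theta$, the vectors $\Psi$, $\partial_z\Psi$ and $\partial_z\partial_{z'}\Psi$ (for $z<z'$) are orthonormal, and $\partial_z^2\Psi=-\Psi$. So for a unit vector $v$,
\[
\|\Psi\|=1,\qquad\|\D\Psi[v]\|=1,\qquad\|\D^2\Psi[v,v]\|^2=1+4\sum_{z<z'}v_z^2v_{z'}^2\le3 .
\]
Let $\mathcal Q=[-\frac12,\frac12]^N$. For $\theta,\theta'\in\mathcal Q$ we have $\langle\Psi(\theta),\Psi(\theta')\rangle=\prod_z\cos(\theta_z-\theta_z')\le e^{-\|\theta-\theta'\|^2/2}$. Therefore $\|\Psi(\theta)-\Psi(\theta')\|\ge\frac12\min\{1,\|\theta-\theta'\|\}$ on $\mathcal Q$.

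\paragraph{Step 2: reducing the dimension.} Let $\epsilon=1/(3600N)$, and let $\mathcal N$ be an $\epsilon$-net of $[-\pi,\pi]^N$ in the $\ell_1$ norm with $|\mathcal N|\le(CN^2)^N$. Apply the Johnson--Lindenstrauss lemma to the vectors
\begin{equation}\label{eq:four}
\Psi(\theta),\qquad\Psi(\theta)-\Psi(\theta'),\qquad\D\Psi(\theta)[v],\qquad\D^2\Psi(\theta)[v,v]
\end{equation}
with $\theta,\theta',v\in\mathcal N$. This gives a map $\Pi$ into dimension $O(N\log N)$. Put $\psi=\Pi\Psi$ and $\mu=\sup_\theta\|\psi(\theta)\|<\infty$.

Since $\partial_z\psi(\theta)=\psi(\theta+\frac\pi2e_z)$, every partial derivative of $\psi$, of any order, has norm at most $\mu$. By periodicity and the net property, $\mu\le2+\mu\epsilon$, so $\mu\le3$. It follows that $\|\D^k\psi[v_1,\dots,v_k]\|\le3\prod_l\|v_l\|_1$, and the same bound holds for $\Psi$.

Now take any $\theta,\theta'\in[-\pi,\pi]^N$ and any unit vector $v$, so that $\|v\|_1\le\sqrt N$. Moving them to nearest net points changes each vector $e$ in \eqref{eq:four}, and also $\Pi e$, by at most $3\epsilon(N+2\sqrt N+1)\le1/300$. Hence $\|e\|-\frac1{100}\le\|\Pi e\|\le2\|e\|+\frac1{100}$ for every such $e$. In particular, for all $\theta$ and $v$,
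\begin{equation}\label{eq:psi}
\|\psi\|\le3,\qquad\tfrac12\|v\|\le\|\D\psi[v]\|\le3\|v\|,\qquad\|\D^2\psi[v,v]\|\le4\|v\|^2 .
\end{equation}
Let $\theta,\theta'\in\mathcal Q$ and $s=\|\theta-\theta'\|$. If $s\le\frac18$, Taylor's formula gives $\|\psi(\theta)-\psi(\theta')\|\ge s/2-2s^2$. If $s\ge\frac18$, Step 1 gives the lower bound $\frac12\min\{1,s\}-\frac1{100}$. In both cases
\begin{equation}\label{eq:sep}
\|\psi(\theta)-\psi(\theta')\|\ge\tfrac14\min\{1,s\}.
\end{equation}

\paragraph{Step 3: the decoders.} Fix $z$. By \eqref{eq:sep}, $\psi$ is injective on $\mathcal Q$. At the point $\psi(\theta)$, $\theta\in\mathcal Q$, prescribe the value $\theta_z$ and the gradient
\[
\xi(\theta)=J(J^\top J)^{-1}e_z,\qquad J=\D\psi(\theta).
\]
By \eqref{eq:psi}, the singular values of $J$ lie in $[\frac12,3]$. By polarization, $J$ is $4$-Lipschitz in $\theta$ in operator norm. Thus $\|\xi\|\le2$. The identity $P^{-1}-P'^{-1}=P^{-1}(P'-P)P'^{-1}$ shows that $\xi$ is $C$-Lipschitz, so $\|\xi(\theta)-\xi(\theta')\|\le C\min\{1,s\}$. Next,
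\[
\big|\theta'_z-\theta_z-\langle\xi(\theta),\psi(\theta')-\psi(\theta)\rangle\big|\le\min\{4s^2,13\}.
\]
The first bound uses $J^\top\xi=e_z$ and Taylor's formula, and the second uses $\|\psi\|\le3$. With \eqref{eq:sep}, these estimates give \eqref{eq:whitney} with an absolute constant.

So there is a $C$-smooth function $\hat g_z$ with $\hat g_z(\psi(\theta))=\theta_z$ on $\mathcal Q$. At $\psi(0)$ its value is $0$ and its gradient has norm at most $2$. Both are therefore bounded by $C$ on the ball of radius $4$.

Finally, let $\theta(x)=\frac12(\tanh x_z)_{z\in[N]}\in\mathcal Q$ and
\[
\phi(x)=\tfrac14\Big(\psi(\theta(x)),\ \sqrt{16-\|\psi(\theta(x))\|^2}\Big),\qquad g_z(y,y_0)=2\hat g_z(4y).
\]
Then $\|\phi\|=1$ and $g_z(\phi(x))=\tanh x_z$. We have $\|\D\theta[v]\|\le\|v\|$ and $\|\D^2\theta[v,v]\|\le(\sum_zv_z^4)^{1/2}\le\|v\|^2$, and the quantity under the square root is at least $7$. The derivative bounds on $\phi$ follow from \eqref{eq:psi} and the chain rule. \qed

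\section{Proof of Lemma~\ref{lem:switch}}

Fix a non-decreasing $C^2$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $R>0$ define
\[
\lambda_j(q)=\chi(2-q_j/R)\prod_{k<j}\chi(q_k/R-2),\qquad h(q)=\frac12\sum_{k=1}^3\int_0^{q_k}\max\{0,\min\{s,6R-s\}\}\,ds,
\]
where the first factor of $\lambda_j$ is omitted for $j=4$. Choose $R$, depending only on $B_0$, so large that
\[
\|\nabla^2\lambda_j\|\le\delta:=\frac1{18B_0}\qquad\text{and}\qquad B_0\sum_j\|\nabla\lambda_j\|\le\frac R6 .
\]
Then $|f|\le4B_0+14R^2$, and the $\lambda_j$ are Lipschitz as required.

\paragraph{Smoothness.} The gradient of $f$ is locally Lipschitz, so it suffices to bound the Hessian almost everywhere. Near a point with all $q_k\ne2R$, at most one $\lambda_j$ is not identically zero. Write $\lambda=\lambda_j$ and $F=F_j$. Applying \eqref{eq:self} to $F$ and to $1-\lambda$ gives
\[
\|\nabla F\|^2\le4B_0,\qquad\|\nabla\lambda\|^2\le2\delta(1-\lambda).
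\]
Also $\|\nabla^2h\|\le\frac12$. For a direction $(v,v')$ in the variables $(x,q)$, the quadratic form of $\nabla^2f$ has absolute value at most
\begin{align*}
&\lambda\|v\|^2+2\sqrt{8B_0\delta(1-\lambda)}\,\|v\|\|v'\|+\big(B_0\delta+\tfrac12\big)\|v'\|^2\\
&\qquad\le\lambda\|v\|^2+(1-\lambda)\|v\|^2+\big(9B_0\delta+\tfrac12\big)\|v'\|^2=\|v\|^2+\|v'\|^2 .
\end{align*}
Hence $f$ is $1$-smooth.

\paragraph{The clocks.} The derivative of $\sum_j\lambda_jF_j$ in $q_k$ vanishes unless $R<q_k<3R$, and its absolute value is at most $R/6$. So for all $x$ and $z$, the velocity $-\partial f/\partial q_k$ equals $q_k/2$ on $[0,R]$, is at least $q_k/3$ on $[R,3R]$, and is non-negative beyond $3R$.

Let $\tau_k$ be the last time with $G_{\tau_k}\ge\gamma_k$, and put $q_{0,k}=R/\prod_{t\le\tau_k}(1+\alpha_t/2)$. On every run, $q_{t,k}$ is non-decreasing in $t$ and $q_{\tau_k,k}=R$. Since $1+\alpha/3\ge(1+\alpha)^{1/3}$, we have $q_{t,k}\ge\min\{3R,\,R(G_{\tau_k}/G_t)^{1/3}\}$ for $t\ge\tau_k$. Therefore
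\begin{equation}\label{eq:clock}
G_t\ge\gamma_k\ \Longrightarrow\ q_{t,k}\le R,\qquad\qquad G_t\le\gamma_k/27\ \Longrightarrow\ q_{t,k}\ge3R .
\end{equation}
Let $j(t)$ be the least $k$ with $q_{t,k}<2R$, or $4$ if there is none. This sequence is non-decreasing. Property (i) follows from the formula for $\lambda_j$, and (ii) and (iii) follow from \eqref{eq:clock}. \qed

\section{Proof of Theorem~\ref{thm:main}}

\subsection{The upper bound}

Apply Lemma~\ref{lem:div} with $L^2=2\beta B$. For twins that differ in position $i$,
\[
|f(w_T;z)-f(w_T';z)|\le\min\{B,4BU_i\}\le4B\min\{1,U_i\}.
\]
By symmetry and Lemma~\ref{lem:K}, the expectation of the right side is $4B\,\E M/n\le4BK/n$.

\subsection{The lower bound: setup and small $K$}

It suffices to find a $1$-smooth loss with $|f|\le C$ and $\GE\ge cK/n$. Adding a constant and rescaling then gives the range $[0,B]$.

Let $N=2n$, and let $\mathcal D$ be uniform on $Z=[N]$. If $\varphi:Z\to[0,\infty)$ vanishes outside $\{z_1,\dots,z_n\}$, then $\sum_z\varphi(z)\le\sum_i\varphi(z_i)$, and so
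\begin{equation}\label{eq:gap}
\frac1n\sum_i\varphi(z_i)-\frac1N\sum_z\varphi(z)\ge\frac1{2n}\sum_i\varphi(z_i).
\end{equation}
Define $\sigma:\R\to\R$ by $\sigma(0)=0$ and $\sigma'(s)=\max\{0,1-\frac12\operatorname{dist}(s,[0,3])\}$. Then $|\sigma|\le4$, $0\le\sigma'\le1$, $|\sigma''|\le\frac12$ almost everywhere, and $\sigma(s)=s$ on $[0,3]$.

Let $K_0=3^{20}A^4$, and suppose first that $K\le K_0$. Take $f(m;z)=-\sigma(m_z)$ on $\R^N$, starting from $0$. Coordinates outside the sample stay at $0$, and $\sigma(m_{T,z_i})\ge\min\{1,\sum_t\alpha_t\nu_{t,i}\}$. By \eqref{eq:gap} and subadditivity, $\GE\ge\frac1{2n}\min\{1,\sum_t\alpha_t\}$. If $\sum_t\alpha_t\le1$, then $K\le G_0-1\le2\sum_t\alpha_t$. Whether or not this is the case, we obtain $\GE\ge K/(2K_0n)$.

From now on assume $K>K_0$, and put
\[
r=K^{-1/2},\qquad\gamma_1=\sqrt K,\qquad\gamma_2=\frac{\gamma_1}{81A},\qquad\gamma_3=27A .
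\]
Then $\gamma_1\le G_0$ and $\gamma_2\ge27\gamma_3$. For $1<\gamma\le\gamma'\le G_0$ we will use
\begin{equation}\label{eq:window}
\frac{\gamma'}{A\gamma}\le\prod_{t:\ \gamma\le G_{t-1}\le\gamma'}(1+\alpha_t)\le\frac{A\gamma'}{\gamma}.
\end{equation}
To see this, let $t_1$ be the first time with $G_{t_1}\le\gamma'$ and $t_2$ the first time with $G_{t_2}<\gamma$. The product equals $G_{t_1}/G_{t_2}$, where $G_{t_1}\in[\gamma'/A,\gamma']$ and $G_{t_2}\in[\gamma/A,\gamma)$.

\subsection{The four losses}

Take $\phi$ and $g_z$ from Lemma~\ref{lem:code}. The variable is $x=(m,y)\in\R^N\times\R^{d'}$, with $x_0=0$. Let
\[
p(s)=\max\{0,\min\{s,(3-s)/2\}\},\qquad H(s)=\int_0^sp,\qquad Q(m)=r^2\sum_{z}H(m_z/r).
\]
We have $p(s)=s$ on $[0,1]$, and $H(s)\le2\min\{1,s\}$ for $s\ge0$. Since $p'\le1$, we also have $p^2\le2H$, and thus $\|\nabla Q\|^2\le2Q$.

Fix a bounded $C^2$ function $\Theta$ on $[0,\infty)$ with
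\[
\Theta(s)=s\ \text{ on }[0,2],\qquad0\le\Theta'\le1,\qquad-\frac1{4s}\le\Theta''(s)\le0 .
\]
Such a function exists because $\int_2^\infty ds/(4s)$ diverges, so $\Theta'$ can reach $0$ at a finite point. Define
\begin{align*}
F_1(x;z)&=-\Theta(Q(m))-\sigma(m_z)&&\text{(record)},\\
F_2(x;z)&=-\kappa r^2\,\chi(2-\|y/r\|)\,\langle y/r,\phi(m/r)\rangle&&\text{(encode)},\\
F_3(x;z)&=-\Theta(\|y\|^2/2)&&\text{(amplify)},\\
F_4(x;z)&=-\eta\,\tilde g_z(y)&&\text{(decode)}.
\end{align*}
We now choose $\kappa$, $\tilde g_z$ and $\eta$, and check that each loss is $1$-smooth.

Almost everywhere, the Hessian of $F_1$ in $m$ is a diagonal matrix plus $|\Theta''(Q)|\nabla Q\nabla Q^\top$. The diagonal entries are $-\Theta'(Q)p'(m_{z'}/r)-\mathbf 1[z'=z]\sigma''(m_z)$. They lie in $[-1,\frac12]$, because $p'\in[-\frac12,1]$ and $\sigma''(m_z)=0$ wherever $p'(m_z/r)\ne0$. The rank-one term is positive semidefinite with norm at most $\frac12$. So $F_1$ is $1$-smooth. Similarly, the Hessian $-\Theta'I+|\Theta''|yy^\top$ of $F_3$ has eigenvalues in $[-1,\frac12]$.

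By Lemma~\ref{lem:code}, the function $(m,y)\mapsto\chi(2-\|y\|)\langle y,\phi(m)\rangle$ is bounded by $2$, and its Hessian is bounded by an absolute constant. The scaling by $r$ does not change the Hessian bound. Fix $\kappa\in(0,3^{-7}A^{-2}]$, depending only on $A$, so that $F_2$ is $1$-smooth.

Put $\rho_0=3^{-10}A^{-3}\kappa$. Let $\zeta$ be a $C^2$ function that equals $1$ on $[\rho_0,1]$ and vanishes outside $[\rho_0/2,2]$. Define $\tilde g_z(y)=\zeta(\|y\|)\,g_z(y/\|y\|)$, with $\tilde g_z(0)=0$. Each $\tilde g_z$ is bounded by $C$, $C$-Lipschitz and $C$-smooth, and
\begin{equation}\label{eq:decode}
\tilde g_z(\rho\,\phi(v))=\tanh v_z\qquad\text{for all }v\in\R^N,\ \rho\in[\rho_0,1].
\end{equation}
Let $\eta\in(0,1]$ be small enough that $F_4$ is $1$-smooth and $|F_4|\le1$. We will decrease $\eta$ at the end of the proof. No constant $C$ below depends on it.

All four losses are bounded by the absolute constant $B_0=\sup\Theta+4$. Let $f$ be the loss given by Lemma~\ref{lem:switch}. It is $1$-smooth and bounded by $C$, and hence $C$-Lipschitz by \eqref{eq:self}. Its dimension is $N+d'+3=O(n\log(2n))$.

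\subsection{The trajectory}

Fix any dataset and any realization of the batches. We say that step $t$ is in phase $j$ if $j(t-1)=j$. By Lemma~\ref{lem:switch}(i), such a step acts on $x$ as an SGD step for $F_j$ with step size $\bar\alpha_t=\alpha_t\lambda_j(q_{t-1})\in[0,\alpha_t]$.

\paragraph{Phase 1.} Here $y$ stays at $0$. With $\nu_t(z)=\sum_{i:z_i=z}\nu_{t,i}$, the update is
\begin{equation}\label{eq:m}
m_{t,z}=m_{t-1,z}+\bar\alpha_t\Big[\Theta'(Q(m_{t-1}))\,r\,p(m_{t-1,z}/r)+\nu_t(z)\,\sigma'(m_{t-1,z})\Big].
\end{equation}
Each coordinate is non-decreasing, and coordinates outside the sample stay at $0$. The bracket is at most $m_{t-1,z}+\nu_t(z)$. Comparison with \eqref{eq:X} gives $m_{t,z}\le\sum_{i:z_i=z}X_{t,i}$.

Let $\tau$ be the last time with $G_\tau\ge\gamma_1$, so that $G_\tau\le A\gamma_1$. By Lemma~\ref{lem:switch}(iii), the steps $t\le\tau$ are in phase 1 and have $\bar\alpha_t=\alpha_t$. For $t\le\tau$ we have $X_{t,i}\le U_i/G_t\le rU_i$, and therefore
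\[
Q(m_t)\le2r^2\sum_z\min\Big\{1,\sum_{i:z_i=z}U_i\Big\}\le2r^2M\le2 .
\]
So $\Theta'(Q(m_t))=1$ for $t\le\tau$. If $m_{\tau,z}\le r$, then the bracket in \eqref{eq:m} equals $m_{t-1,z}+\nu_t(z)$ for all $t\le\tau$, and $m_{\tau,z}=\sum_{i:z_i=z}X_{\tau,i}$. In all cases, $m_{\tau,z_i}\ge\min\{r,X_{\tau,i}\}$.

Let $m^*$ be the value of $m$ at the end of phase 1. We have $X_{\tau,i}/r\ge A^{-1}\sum_{t\le\tau}u_t\nu_{t,i}$. The later steps satisfy $\sum_i\sum_{t>\tau}u_t\nu_{t,i}=G_\tau-1\le A\sqrt K\le K/4$. Hence
\begin{equation}\label{eq:record}
\sum_i\min\{1,m^*_{z_i}/r\}\ge\frac1A\sum_i\min\Big\{1,\sum_{t\le\tau}u_t\nu_{t,i}\Big\}\ge\frac{M-K/4}{A}.
\end{equation}

\paragraph{Phase 2.} By Lemma~\ref{lem:switch}(ii), every step in this phase has $G_{t-1}\in[\gamma_2/27,\gamma_1]$. By (iii), every step with $G_{t-1}\in[\gamma_2,\gamma_1/27]$ is in this phase and has $\bar\alpha_t=\alpha_t$. Apply \eqref{eq:window} to both intervals, and use $\ln\prod(1+\alpha_t)\le\sum\alpha_t\le\prod(1+\alpha_t)$. This gives
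\[
1\le\ln3\le\sum_{t\text{ in phase 2}}\bar\alpha_t\le3^7A^2\le1/\kappa .
\]
Let $\phi^*=\phi(m^*/r)$. At a point $(m^*,\rho\phi^*)$ with $0\le\rho\le r$, the cutoff in $F_2$ equals $1$ and has zero gradient. Thus
\[
-\nabla_yF_2=\kappa r\phi^*,\qquad-\nabla_mF_2=\kappa\rho\,\D\phi(m^*/r)^\top\phi^*=0,
\]
where the last equality holds because $\|\phi\|$ is constant. By induction, $m$ stays at $m^*$ and $y=\rho\phi^*$, where $\rho$ increases by $\kappa r\bar\alpha_t$ in step $t$ and never exceeds $r$. At the end of the phase, $\rho\in[\kappa r,r]$.

\paragraph{Phase 3.} While $\|y\|\le1$, step $t$ multiplies $y$ by $1+\bar\alpha_t$. As above, apply \eqref{eq:window} to the intervals $[\gamma_3,\gamma_2/27]$ and $[\gamma_3/27,\gamma_2]$. This gives
\[
\frac{\gamma_1}{3^{10}A^3}\le\prod_{t\text{ in phase 3}}(1+\bar\alpha_t)\le\gamma_2\le\gamma_1 .
\]
Since $r\gamma_1=1$, the condition $\|y\|\le1$ holds throughout. The phase ends at $y^*=\rho^*\phi^*$ with $\rho^*\in[\rho_0,1]$.

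By \eqref{eq:decode}, $\tilde g_z(y^*)=\tanh(m_z^*/r)$. This is non-negative and vanishes outside the sample. Combine \eqref{eq:gap}, \eqref{eq:record}, the bound $\tanh s\ge\frac12\min\{1,s\}$ for $s\ge0$, and $\E M\ge K/2$. Taking expectations over the dataset and the batches, we get
\begin{equation}\label{eq:signal}
\E\Big[\frac1n\sum_i\tilde g_{z_i}(y^*)-\frac1N\sum_z\tilde g_z(y^*)\Big]\ge\frac{\E M-K/4}{4An}\ge\frac K{16An}.
\end{equation}

\paragraph{Phase 4.} The decoder moves $y$ away from $y^*$. We use stability to show that this changes \eqref{eq:signal} by only $O(\eta K/n)$.

Let $W=\{t:G_{t-1}<\gamma_3\}$. This deterministic final segment of steps contains phase 4, and $\sum_{t\in W}\alpha_t\le\prod_{t\in W}(1+\alpha_t)\le27A$. The displacement in phase 4 is
\[
v:=y_T-y^*=\eta\sum_{t\in W}\alpha_t\lambda_4(q_{t-1})\sum_k\nu_{t,k}\nabla\tilde g_{z_k}(y_{t-1}),
\]
so $\|v\|\le C\eta$. Let primes refer to the run on $S^{(i)}$ with the same batches. Lemma~\ref{lem:div}, applied to $f$, gives $\|\Delta_t\|\le CU_i$ for the full iterates $(m,y,q)$. The maps $(y,q)\mapsto\lambda_4(q)\nabla\tilde g_z(y)$ are bounded by $C$ and $C$-Lipschitz. Since $\alpha_t\le u_t$,
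\[
\|v-v'\|\le C\eta\sum_{t\in W}\alpha_t\big(\|\Delta_{t-1}\|+\nu_{t,i}\big)\le C\eta U_i .
\]
Define
\[
e_S(z)=\tilde g_z(y_T)-\tilde g_z(y^*)=\int_0^1\langle\nabla\tilde g_z(y_T-sv),v\rangle\,ds .
\]
Then $|e_S(z)|\le C\eta$, and
\[
|e_S(z)-e_{S^{(i)}}(z)|\le C\|v-v'\|+C\|v'\|\big(\|\Delta_T\|+\|v-v'\|\big)\le C\eta U_i .
\]
Together these give $|e_S(z)-e_{S^{(i)}}(z)|\le C\eta\min\{1,U_i\}$. By \eqref{eq:swap} and $M\le K$,
\begin{equation}\label{eq:noise}
\Big|\E\Big[\frac1n\sum_ie_S(z_i)-\frac1N\sum_ze_S(z)\Big]\Big|\le C_1\eta\,\frac Kn ,
\end{equation}
where $C_1$ depends only on $A$.

\paragraph{Conclusion.} Since $G_T=1\le\gamma_3/27$, Lemma~\ref{lem:switch} gives $f(w_T;z)=-\eta\tilde g_z(y_T)-h(q_T)$ for every $z$. The last term does not depend on the test point, so it cancels in $\GE$. By \eqref{eq:signal} and \eqref{eq:noise},
\[
\GE=\eta\,\E\Big[\frac1n\sum_i\tilde g_{z_i}(y_T)-\frac1N\sum_z\tilde g_z(y_T)\Big]\ge\eta\Big(\frac1{16A}-C_1\eta\Big)\frac Kn .
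\]
Fix $\eta$, depending only on $A$, so that also $\eta\le1/(32AC_1)$. Then $\GE\ge\frac{\eta}{32A}\cdot\frac Kn$. \qed

\section{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:decay}]
Take $A=\max\{2,1+a\}$. Implicit constants depend only on $a$. For $1\le t\le T$,
\[
\ln G_t=\sum_{s=t+1}^T\ln(1+a/s)=a\ln(T/t)+O(1).
\]
So $u_t=\Theta(T^a/t^{1+a})=\Theta(b\,(t_*/t)^{1+a})$, where $t_*=(T^a/b)^{1/(1+a)}\le T$. Note that $bt_*=(bT)^{a/(1+a)}$. We claim that
\begin{equation}\label{eq:Phi}
\Omega(\Phi)\le\sum_t\min\{b,u_t\}\le2b\sum_t\ln(1+u_t/b)\le O(\Phi).
\end{equation}
If $t_*\ge1$, the terms $t\le t_*$ contribute $\Omega(bt_*)$ to the first sum. If $t_*<1$, the term $t=1$ contributes $\Omega(T^a)$. This proves the first inequality. The second follows from $\min\{1,x\}\le2\ln(1+x)$. For the third, $b\sum_t\ln(1+u_t/b)$ is at most $\sum_tu_t=O(T^a)$, and it is also at most
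\[
bt_*\int_0^\infty\ln(1+Cs^{-1-a})\,ds=O(bt_*).
\]
Part 1 follows from \eqref{eq:Phi} and Theorem~\ref{thm:main}.

For part 2, subadditivity of $\ln(1+x)$ gives $\E\ln(1+U_1)\le\frac bn\sum_t\ln(1+u_t/b)=O(\Phi/n)$. The upper bound then follows from Theorem~\ref{thm:stab}. The lower bound is part 1 with $B=L^2/(2\beta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:const}]
In part 1, $u_{T-j}=a(1+a)^j$, which is less than $1$ exactly when $j<T_0$. Summing $\min\{1,u_{T-j}\}$ over $0\le j<T$ gives the formula.

In part 2, clearly $K\le\min\{n,T\}$. For $t\le T/2$ we have $u_t\ge aT^{-p}(1+aT^{-p})^{T/2}$, which tends to infinity with $T$. So $K\ge\min\{n,\lfloor T/2\rfloor\}$ once $T$ exceeds a threshold that depends only on $a$ and $p$. Below that threshold, $K\ge\min\{1,u_1\}\ge\min\{1,a\}$.
\end{proof}

\end{appendices}
\end{document}
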